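\documentclass[11pt]{article}
\usepackage[lmargin=1in,rmargin=1in,bmargin=1.25in,tmargin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\cube}{\{0,1\}^n}
\newcommand{\risk}{\mathsf{R}}
\newcommand{\sat}{\mathsf{S}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof that Decision Lists are Robustly Learnable\\ against Evasion Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier that rarely errs may still be easy to attack, since a small error region can lie close to most inputs. Gourdeau, Kanade, Kwiatkowska and Worrell showed that, for $k$-decision lists under $\alpha$-log-Lipschitz distributions, a polynomially small error suffices to withstand an adversary who flips $\log(n)$ bits. Their main theorem bounds the mass of the Hamming neighbourhood of the satisfying assignments of a $k$-CNF formula, and is proved by induction on $k$. We give a self-contained proof of about a page, with no induction, case distinction or concentration inequality. It combines the random-ordering argument of Paturi, Pudl\'ak and Zane with the Cauchy--Schwarz inequality. The conclusion is also stronger: if the satisfying assignments have mass $p$, then the points within distance $\rho$ of them have mass at most $(3k\alpha^2)^\rho\sqrt{p}$. As a consequence, the degree in $n$ of the sample complexity bound for $k$-decision lists falls from exponential in $k^2$ to $O(k+\log\alpha)$.
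\end{abstract}

\section{Introduction}

In an \emph{evasion attack}, an adversary makes a small change to the input of a trained model in order to cause a mistake \cite{biggio2013,szegedy2014}. On the Boolean hypercube $\cube$, the power of the adversary is measured by its \emph{budget} $\rho$, the number of bits it may flip. Under the \emph{exact-in-the-ball} notion of robustness \cite{diochnos2018,gourdeau2021}, an attack succeeds if it reaches a point at which the hypothesis and the target disagree. The robust risk is therefore the mass of the \emph{$\rho$-expansion} of the error region, that is, of the set of points within distance $\rho$ of it.

To turn a standard learning guarantee into a robust one, it is thus enough to show that small error regions have small expansions. Gourdeau, Kanade, Kwiatkowska and Worrell \cite{gourdeau2022} proved such a statement for sets defined by $k$-CNF formulas, and deduced that $k$-decision lists are efficiently $\log(n)$-robustly learnable under log-Lipschitz distributions. The purpose of this paper is to give a simpler proof of their theorem.

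\subsection{Our Contributions}

\textbf{Robust Learning of Decision Lists:}
We prove the expansion theorem \cite[Theorem~3]{gourdeau2022} for every $k$ and every log-Lipschitz distribution. The proof uses one lemma, which we prove in full, and otherwise needs only the binomial theorem, convexity and the Cauchy--Schwarz inequality. It gives a single inequality that holds for all budgets and does not involve the dimension. The robust learnability of decision lists \cite[Corollary~4]{gourdeau2022} follows, with a sample size quadratic in $1/\varepsilon$ for all $k$ and $\alpha$. This answers the question, raised in the conclusion of \cite{gourdeau2022}, of whether the bounds obtained there can be substantially improved.

\textbf{An Adversarial Sample Complexity Lower Bound:}
The other result of \cite{gourdeau2022} is a lower bound, exponential in $\rho$, for monotone conjunctions. For completeness we include a short proof of it as well. Here we keep the original method and change only the pair of concepts to which it is applied.

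\subsection{Related Work}

Robust learnability against a $\log(n)$-bounded adversary was established for monotone decision lists in \cite{gourdeau2021}, and for all $k$-decision lists in \cite{gourdeau2022}. Gourdeau's thesis \cite{gourdeau2023} collects these results and treats several subclasses separately in order to get better bounds for them. The only earlier proof we know for general $k$ is that of \cite{gourdeau2022}, which starts from a maximal family of variable-disjoint clauses. If the family is large, a concentration bound applies. If it is small, one branches over all assignments to its variables and recurses on the resulting $(k-1)$-CNF formulas. That argument draws on three auxiliary lemmas and on properties of conditional log-Lipschitz distributions, and ends by solving a recurrence in four constants. None of these steps is needed below.

Our main tool comes from the study of satisfiability algorithms. For the uniform distribution, Lemma~\ref{lemma:packing} is the weighted form of the Satisfiability Coding Lemma of Paturi, Pudl\'ak and Zane \cite{ppz1999}. The proof by forced variables and a random ordering is theirs. We phrase it with disjoint subcubes in place of prefix-free codes, which lets it apply directly to log-Lipschitz distributions. We also use the fact that a satisfying assignment nearest to a point differs from that point only in critical coordinates; with the point taken to be the origin, this observation underlies the deterministic algorithm of \cite{ppz1999}.

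Closest to our use of the coding lemma, Amano \cite{amano2011} and Scheder and Tan \cite{scheder2013} applied it to bound the average sensitivity of a $k$-CNF formula, which measures the \emph{edge} boundary of its set of satisfying assignments. Austrin et al.\ \cite{austrin2024} extended it in order to find satisfying assignments that are far apart. What we add is that the lemma also controls the whole $\rho$-expansion, and hence the robust risk.

\section{Problem Set Up}

This section fixes notation, which mostly follows \cite{gourdeau2022}. We write $\log$ for the logarithm in base~$2$ and $B_\rho(x)$ for the Hamming ball of radius $\rho$ around $x$. For $y\in\cube$ and $T\subseteq[n]$, the point $y^T$ is obtained from $y$ by flipping the coordinates in $T$, and $y^i$ is short for $y^{\{i\}}$.

\subsection{Robust Learning}

Given a distribution $D$ on $\cube$, the \emph{robust risk} of a hypothesis $h$ against a target $c$ is
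\[
\risk_\rho(h,c)=\Pr_{x\sim D}\bigl(\exists z\in B_\rho(x): h(z)\neq c(z)\bigr).
\]
The case $\rho=0$ is the standard error of PAC learning \cite{valiant1984}.

\begin{definition}[\cite{gourdeau2021}]
A concept class is \emph{efficiently $\rho$-robustly learnable} under a family of distributions if some algorithm has the following property. For every target $c$ in the class, every $D$ in the family and all $\varepsilon,\delta>0$, given at least $\mathrm{poly}(n,1/\varepsilon,1/\delta,\mathrm{size}(c))$ independent examples from $D$ labelled by $c$, it returns a polynomially evaluable $h$ such that $\risk_{\rho(n)}(h,c)<\varepsilon$ with probability greater than $1-\delta$.
\end{definition}

\subsection{Concept Classes and Distribution Families}

Let $k\geq1$. A \emph{$k$-CNF formula} is a conjunction of clauses, each a disjunction of at most $k$ literals. A \emph{$k$-decision list} \cite{rivest1987} is a sequence $(K_1,v_1),\dots,(K_r,v_r)$, where each term $K_i$ is a conjunction of at most $k$ literals, each $v_i$ is a bit, and $K_r=\mathtt{true}$. On input $x$, it returns the bit paired with the first term that $x$ satisfies. A \emph{monotone conjunction} is a conjunction of unnegated variables. For a formula $\varphi$ we write
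\[
\sat_\rho(\varphi)=\Pr_{x\sim D}\bigl(\exists y\in B_\rho(x): y\models\varphi\bigr),
\]
so that $\sat_0(\varphi)$ is the mass of its satisfying assignments.

\begin{definition}[\cite{awasthi2013}]
Let $\alpha\geq1$. A distribution $D$ on $\cube$ is \emph{$\alpha$-log-Lipschitz} if $D(y^i)\leq\alpha D(y)$ for all $y\in\cube$ and $i\in[n]$.
\end{definition}

Flipping one coordinate at a time gives the only property of these distributions that we use:
\begin{equation}
\label{eqn:lipschitz}
\alpha^{-|T|}D(y)\;\leq\;D(y^T)\;\leq\;\alpha^{|T|}D(y).
\end{equation}

\section{The $\rho$-Expansion of Satisfying Assignments for $k$-CNF Formulas}
\label{sec:expansion}

In this section we bound $\sat_\rho(\varphi)$ in terms of $\sat_0(\varphi)$. The bound carries over to decision lists because the region where two lists disagree splits into polynomially many sets defined by $k$-CNF formulas.

\begin{theorem}
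\label{thm:k-cnf}
Let $\varphi$ be a $k$-CNF formula on $n$ variables and $D$ an $\alpha$-log-Lipschitz distribution on $\cube$. Then, for every $\rho\geq0$,
\[
\sat_\rho(\varphi)\;\leq\;(3k\alpha^2)^{\rho}\sqrt{\sat_0(\varphi)}.
\]
In particular, for every $\varepsilon>0$, if $\sat_0(\varphi)<\varepsilon^2n^{-2\log(3k\alpha^2)}$ then $\sat_{\log(n)}(\varphi)<\varepsilon$.
\end{theorem}

Theorem~3 of \cite{gourdeau2022} states that $\sat_0(\varphi)<C_1\varepsilon^{C_2}\min\set{\varepsilon^{C_3},n^{-C_4}}$ implies $\sat_{\log(n)}(\varphi)\leq\varepsilon$, for suitable constants depending only on $k$ and $\alpha$. The last sentence of Theorem~\ref{thm:k-cnf} gives this with
\[
C_1=1,\qquad C_2=2,\qquad C_3=0,\qquad C_4=2\log(3k\alpha^2).
\]
For comparison, the value of $C_4$ given in \cite{gourdeau2022} is $2(1+\alpha)^k\bigl(8(1+\alpha)^{2k}\bigr)^{k-1}$.

\begin{corollary}
\label{cor:k-dl}
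For fixed $k$ and $\alpha$, $k$-decision lists are efficiently $\log(n)$-robustly learnable under $\alpha$-log-Lipschitz distributions, from
$O\bigl(n^{3k+2\log(3k\alpha^2)}\,\varepsilon^{-2}\log(n/\delta)\bigr)$ examples.
\end{corollary}

The corollary follows by the same reduction as in \cite{gourdeau2021,gourdeau2022}; the details are in Appendix~\ref{app:k-dl}.

For a satisfying assignment $y$ of $\varphi$, let
\[
I(y)=\set{i\in[n] : y^i\not\models\varphi}
\]
be its set of \emph{critical} coordinates. The proof of Theorem~\ref{thm:k-cnf} needs one lemma, adapted from \cite{ppz1999}, which says that assignments with many critical coordinates carry little mass.

\begin{lemma}
\label{lemma:packing}
For $\varphi$ and $D$ as in Theorem~\ref{thm:k-cnf},
\[
\sum_{y\models\varphi}D(y)\,(1+1/\alpha)^{|I(y)|/k}\;\leq\;1.
\]
\end{lemma}

\begin{proof}
Fix an ordering $\pi$ of the coordinates. For $y\models\varphi$, call $i$ \emph{forced at $y$} if $y^i$ falsifies a clause whose last variable under $\pi$ is $x_i$. Let $F_\pi(y)$ be the set of coordinates forced at $y$, and consider the subcube $Q_\pi(y)=\set{y^T : T\subseteq F_\pi(y)}$.

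These subcubes are pairwise disjoint. Indeed, let $y\neq z$ both satisfy $\varphi$, and let $i$ be the first coordinate under $\pi$ at which they differ. Then $y^i$ agrees with $z$ up to and including coordinate $i$, so it satisfies every clause whose last variable is $x_i$. Hence $i$ is not forced at $y$, nor, by symmetry, at $z$. Coordinate $i$ therefore equals $y_i$ throughout $Q_\pi(y)$ and $z_i\neq y_i$ throughout $Q_\pi(z)$. By disjointness and \eqref{eqn:lipschitz},
\begin{equation}
\label{eqn:packing}
1\;\geq\;\sum_{y\models\varphi}\;\sum_{T\subseteq F_\pi(y)}\alpha^{-|T|}D(y)
\;=\;\sum_{y\models\varphi}D(y)\,(1+1/\alpha)^{|F_\pi(y)|}.
\end{equation}

Now choose $\pi$ uniformly at random. If $i\in I(y)$, then $y^i$ falsifies some clause. Since $y$ satisfies that clause, $x_i$ is one of its at most $k$ variables, and so comes last among them with probability at least $1/k$. Thus $\mathbb{E}_\pi|F_\pi(y)|\geq|I(y)|/k$. The lemma follows by taking expectations in \eqref{eqn:packing} and applying Jensen's inequality to the increasing convex function $u\mapsto(1+1/\alpha)^u$.
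\end{proof}

We can now prove the theorem. The idea is to charge each point of the expansion to a nearest satisfying assignment, from which it can be reached by flipping critical coordinates only.

\begin{proof}[Proof of Theorem~\ref{thm:k-cnf}]
Let $x$ be within distance $\rho$ of a satisfying assignment. Choose a \emph{nearest} such assignment $y$ and write $x=y^T$, so that $|T|\leq\rho$. For each $i\in T$, the point $y^i$ is closer to $x$ than $y$ is, and so does not satisfy $\varphi$. Hence $T\subseteq I(y)$.

Put $t=1/(3k\alpha)$. For $|T|\leq\rho$, Equation~\eqref{eqn:lipschitz} gives $D(y^T)\leq\alpha^{|T|}D(y)\leq(\alpha/t)^\rho\,t^{|T|}D(y)$. Summing over all pairs $(y,T)$ and then applying Cauchy--Schwarz, we get
\begin{align*}
\sat_\rho(\varphi)
&\leq(\alpha/t)^\rho\sum_{y\models\varphi}D(y)\sum_{T\subseteq I(y)}t^{|T|}\\
&=(\alpha/t)^\rho\sum_{y\models\varphi}D(y)\,(1+t)^{|I(y)|}\\
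&\leq(\alpha/t)^\rho\,\sqrt{\sat_0(\varphi)}\;\Bigl(\sum_{y\models\varphi}D(y)\,(1+t)^{2|I(y)|}\Bigr)^{1/2}.
\end{align*}
Since $e^{2/3}<2$ and $2^u\leq1+u$ on $[0,1]$, we have $(1+t)^{2k}\leq e^{2/(3\alpha)}\leq1+1/\alpha$. The last sum is therefore at most $1$ by Lemma~\ref{lemma:packing}, and $\alpha/t=3k\alpha^2$. This proves the inequality. The final claim is the case $\rho=\log n$, in which $(3k\alpha^2)^{\rho}=n^{\log(3k\alpha^2)}$.
\end{proof}

\begin{remark}
\label{rem:sharp}
The exponent $C_4=2\log(3k\alpha^2)$ is optimal up to an absolute constant factor. Let $n=2^\rho$ with $\rho$ a large integer. First, take a conjunction of $\rho$ variables, with the bits independently equal to $1$ with probability $1/(1+\alpha)$. Then $\sat_0=n^{-\log(1+\alpha)}$ and $\sat_{\log(n)}=1$. Second, let $r=\lfloor\log(k+1)\rfloor$, and require each of $\rho$ disjoint blocks of $2^r-1\leq k$ bits to lie in the Hamming code, which has density $2^{-r}$ and covering radius $1$. This is a $k$-CNF formula with $\sat_0=n^{-r}$ and $\sat_{\log(n)}=1$ under the uniform distribution. Fixing $\varepsilon=1/3$ and letting $n\to\infty$ shows that any valid constants with $C_1>0$ have $C_4\geq\max\set{\log(1+\alpha),r}$.
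\end{remark}

\section{An Adversarial Sample Complexity Lower Bound}

In this section we recover the lower bound of \cite[Theorem~8]{gourdeau2022}, which shows that an exponential dependence on the budget is unavoidable. As in that paper, the idea is to find two targets that a small sample cannot tell apart but that are far from each other in robust risk. The original proof uses two disjoint conjunctions. We use two nested ones, which disagree on a single subcube whose $\rho$-expansion has mass exactly $1/2$. Robust risks between monotone conjunctions were studied earlier in \cite{diochnos2018}.

\begin{theorem}
\label{thm:mon-conj}
Let $\rho\geq1$ be an integer, let $n\geq2\rho+1$, and let $D$ be uniform on $\cube$. For every algorithm that uses at most $2^{2\rho}$ examples, there is a monotone conjunction $c$ for which its output $h$ has $\risk_\rho(h,c)\geq1/4$ with probability at least $1/4$.
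\end{theorem}

The proof is in Appendix~\ref{app:lower}. The theorem implies the bound $2^{\kappa\rho}$, for every $\kappa<2$, that is proved in \cite{gourdeau2022} for $\rho\leq n/4$ and large $n$.

\section{Conclusion}

The expansion theorem for $k$-CNF formulas follows from two facts about critical coordinates. Every point is reached from a nearest satisfying assignment by flipping critical coordinates, and the number of critical coordinates has a bounded exponential moment. The first fact holds for any nonempty subset of the hypercube, so the structure of the formula enters only through Lemma~\ref{lemma:packing}. The same proof therefore applies to any class whose error regions satisfy a moment bound of that form.

By Remark~\ref{rem:sharp}, the exponent of $n$ in Theorem~\ref{thm:k-cnf} has the right order in both $k$ and $\alpha$. We make no such claim for the sample complexity in Corollary~\ref{cor:k-dl}. Theorem~\ref{thm:mon-conj} does not involve $k$, $\alpha$ or $\varepsilon$, and we do not address the question from \cite{gourdeau2022} of finding lower bounds that depend on these parameters.

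\appendix

\section{Proof of Corollary~\ref{cor:k-dl}}
\label{app:k-dl}

\begin{proof}
There are at most $N=(2n+1)^k$ terms with at most $k$ literals. A second occurrence of a term never determines the output, so we may assume that every list has at most $N$ entries. Padding lists to length exactly $N$ shows that they compute at most $(2N)^N$ functions.

Let $c=((K_i,v_i))_i$ and $h=((K'_j,v'_j))_j$ be $k$-decision lists. The inputs on which $c$ stops at entry $i$ and $h$ stops at entry $j$ are the satisfying assignments of
\[
\varphi_{i,j}=K_i\wedge K'_j\wedge\bigwedge_{a<i}\neg K_a\wedge\bigwedge_{b<j}\neg K'_b .
\]
This is a $k$-CNF formula, since a term is a conjunction of unit clauses and its negation is a single clause. The formulas with $v_i\neq v'_j$ partition the error region into at most $N^2$ parts. By the union bound, Theorem~\ref{thm:k-cnf} and Cauchy--Schwarz,
\[
\risk_\rho(h,c)
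\;\leq\;(3k\alpha^2)^\rho\sum_{i,j\,:\,v_i\neq v'_j}\sqrt{\sat_0(\varphi_{i,j})}
\;\leq\;N(3k\alpha^2)^\rho\sqrt{\risk_0(h,c)}.
\]
Hence $\risk_\rho(h,c)<\varepsilon$ whenever $\risk_0(h,c)<\varepsilon_0:=\varepsilon^2N^{-2}(3k\alpha^2)^{-2\rho}$.

Let the learner return any $k$-decision list consistent with its $m$ examples. For fixed $k$, Rivest's algorithm \cite{rivest1987} finds one in time polynomial in $m$ and $n$. We finish with the usual Occam argument \cite{blumer1987}. A fixed list with standard error at least $\varepsilon_0$ is consistent with the sample with probability at most $e^{-\varepsilon_0m}$, so the learner fails with probability at most $(2N)^Ne^{-\varepsilon_0m}$. This is less than $\delta$ once
\[
m\;>\;\frac{N^2(3k\alpha^2)^{2\rho}}{\varepsilon^2}\Bigl(N\ln(2N)+\ln\frac1\delta\Bigr).
\]
Setting $\rho=\log n$ gives the stated bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:mon-conj}}
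\label{app:lower}

\begin{proof}
Let $c_1=x_1\wedge\dots\wedge x_{2\rho}$ and $c_2=c_1\wedge x_{2\rho+1}$. They disagree exactly on a subcube $Q$ with $2\rho+1$ fixed coordinates. The distance from a uniform point to $Q$ is binomial with parameters $2\rho+1$ and $1/2$, so by symmetry it is at most $\rho$ with probability $1/2$. At each point of $Q$, any hypothesis $h$ disagrees with $c_1$ or with $c_2$. Therefore
\[
\risk_\rho(h,c_1)+\risk_\rho(h,c_2)\geq1/2 .
\]
Run the algorithm on both targets, with the same sample points and the same internal randomness. The sample meets $Q$ with probability at most $2^{2\rho}\cdot2^{-2\rho-1}=1/2$. When it does not, the two runs see the same labels and return the same $h$, which has robust risk at least $1/4$ against one of the targets. The two probabilities of incurring robust risk at least $1/4$ thus sum to at least $1/2$, and so one of them is at least $1/4$.
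\end{proof}

\end{document}
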